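# When Do Sparse Precision Matrices Help? A Conditional Dichotomy for Compressive Sensing with an Unknown GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies compressive sensing of signals from an unknown Gaussian mixture model (GMM) whose precision matrices are supported on a known graph of bounded degree. The number of components and a lower bound on their weights are fixed, and each signal has its own Gaussian sensing matrix. Let $n$ be the dimension, $r$ the dominant rank, and $\ell$ the logarithm of $n$ times the dynamic range of the model. With $O(r+\ell)$ measurements per signal, exhaustive search reconstructs stably from $O(n\ell/r)$ signals on every such graph.

We determine when a polynomial-time decoder can do so from $\mathrm{poly}(n\ell/r)$ signals. Assuming that pseudorandom functions exist in $\mathrm{NC}^1$, this is possible on a subgraph-closed class of graphs **if and only if** the class has separators of size $O(n^{1-\beta})$ for some $\beta>0$. The algorithmic half is unconditional and covers pixel and voxel lattices. On every family of bounded-degree expanders, the assumption yields models for which $O(n^{2\varepsilon})$ signals suffice statistically, while every polynomial-time decoder fails with $n^{1-3\varepsilon}$ signals. These models have superpolynomial condition number. Under the planted random subgraph conjecture instead, the dichotomy holds already for polynomial condition numbers.

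## 1 Introduction

A signal drawn from a known GMM can be reconstructed in closed form, and the number of measurements needed is governed by the dominant rank of the covariance matrices [2]. In practice the model is unknown and must be learned from the measurements [3, 4]. Yang, Liao, Chen and Carin [1] proposed to make this easier by requiring sparse precision matrices. They gave two variational algorithms, one using sparsity alone and one using the neighborhood structure of the pixel lattice. The second performed better. Their error bound assumes that the covariance matrix computed by the algorithm is already accurate. It therefore leaves open whether an efficient algorithm can turn fewer parameters into fewer signals.

Related results suggest that it can. From complete signals, a bounded-degree Gaussian graphical model with non-negligible edges is learnable in polynomial time with $O(\log n)$ samples, whatever its condition number [5]; see also [6]. With missing or noisy data there are efficient estimators whose guarantees deteriorate polynomially with the condition number [7]. However, accurate compressive sensing is possible only for ill-conditioned models. This paper treats incomplete measurements and ill-conditioning together.

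First, we give a polynomial-time decoder for graphs that can be cut into small patches. On a $D$-dimensional lattice it needs $O((n/r)^D\ell^3)$ signals. At a fixed compression ratio and polynomial dynamic range this is polylogarithmic in $n$. No decay of correlations is assumed.

Second, under a standard cryptographic assumption, we show that small separators are necessary. On an expander, even of degree three and even for one Gaussian, an efficient decoder needs almost as many signals as it would for a dense model. A second lower bound, under a planted-graph conjecture, applies to polynomial condition numbers and excludes recovery of any fixed fraction of the signal energy.

The closest earlier results concern complete observations. Kelner, Koehler, Meka and Rohatgi showed that treewidth governs the success of the preconditioned lasso [8], and gave evidence of a quadratic gap between statistical and efficient sample sizes [9]. Our lower bounds cover all polynomial-time decoders, and the gap exceeds every fixed polynomial. Gaps of this size were known for specially designed Boolean concept classes [10]. Our hard models use matrices that look random but have small linear circuits, a notion studied in [11, 12]. Over the reals, [11] proposes a conjectural construction from Kac's walk, which we do not need. Other borrowed ideas are credited where they are used.

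**Notations.** $P_U$ is the orthogonal projector onto a subspace $U$, and $P_U^\perp=I-P_U$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\mathrm{tail}_r$ is the sum of all eigenvalues after the $r$ largest. The edge expansion $\varphi(G)$ is the minimum of (number of edges leaving $S$)$/|S|$ over nonempty sets $S$ containing at most half of the vertices. Constants $c,C$ may change from line to line.

## 2 Learning a GMM on a Graph from Linear Measurements

### 2.1 Signal model and reconstruction criterion

Let $G$ be a known graph on $[n]$ with maximum degree at most $d$. A *model on $G$* is a mixture $\sum_{z=1}^K\pi_z\mathcal N(\mu_z,\Omega_z^{-1})$ in which $(\Omega_z)_{ij}=0$ whenever $i\ne j$ are not adjacent. We assume that $\pi_z\ge\alpha$, that $\|\mu_z\|\le\kappa$, and that the eigenvalues of $\Omega_z$ lie in $[1/\kappa,\kappa]$. Put $\ell=\log(2n\kappa)$. **The numbers $K,\alpha,d$ are fixed, and constants may depend on them.**

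Independent signals $x_1,\dots,x_N$ from the model are measured as
$$y_i=\Phi_ix_i+\sigma w_i,\qquad 0\le\sigma\le\kappa,$$
where $\Phi_i\in\mathbb R^{m\times n}$ and $w_i$ have independent standard Gaussian entries. A decoder knows $G,r,\kappa$, receives all pairs $(\Phi_i,y_i)$, and outputs $\hat x_1$. The other signals are treated by relabeling.

For $1\le r<n$, define
$$\mathcal E_r=\sigma^2+\sum_z\pi_z\,\mathrm{tail}_r(\Omega_z^{-1})\ \ge\ 1/\kappa .$$
With $r$ linear measurements, even a decoder that knows the model and the component has mean squared error at least $\mathcal E_r-\sigma^2$. We call a decoder *stable* if, for every model on $G$,
$$\Pr\big(\|\hat x_1-x_1\|^2\le C\mathcal E_r\big)\ge0.9 .$$

For a subspace $U$, let $\hat x_i(U)$ minimize $\|y_i-\Phi_iv\|^2$ over $v\in U$, and let $\rho_i(U)$ be the minimum value.

### 2.2 An exhaustive decoder

List all choices of means and positive definite precision matrices on $G$ whose entries are multiples of $(2n\kappa)^{-6}$ and have magnitude at most $2\kappa$. For each choice, take the span of the means and the $r$ leading eigenvectors of each covariance. This gives a list $\mathcal U$ of subspaces of dimension at most $K(r+1)$, with $\log|\mathcal U|\le Cn\ell$. The decoder selects the first $\hat U\in\mathcal U$ minimizing $\sum_i\rho_i(U)$ and outputs $\hat x_1(\hat U)$.

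### 2.3 A patch decoder

Suppose $[n]$ is partitioned into patches of size at most $B$, where $n/r\le B\le n$, with at most $r$ edges between different patches. By merging small patches we may assume there are at most $2r+1$ of them. Put $u=\min\{n,K(5r+1)\}$ and $h=\lfloor m/2\rfloor$.

Start from $U=\{0\}$. Repeat the following $\lceil5\ell\rceil$ times, each time on $N_0=\lceil C(B+\ell)\ell\rceil$ new signals other than $x_1$.

1. From the first $h$ measurements of each signal, compute its least-squares estimate $\bar x\in U$.
2. With the next $h$ rows $\Psi$ and their measurements $y'$, form $\tilde x=\bar x+h^{-1}\Psi^\top(y'-\Psi\bar x)$.
3. Delete the entries of $\sum\tilde x\tilde x^\top$ between different patches. Replace $U$ by the span of the $u$ leading eigenvectors, each chosen within one patch.

Finally, output $\hat x_1(U)$. The iteration adapts singular value projection [13] to patches.

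## 3 Theoretical Analysis

This section gives the statistical sample size (Theorem 1), an efficient upper bound (Theorem 2), and two computational lower bounds (Theorems 3 and 4). Together they yield the dichotomy (Theorem 5). The proofs are in the Supplementary Material.

**Definition 3.1** *A decoder is efficient if it runs in time polynomial in $n,m,N,\ell$, reading its input to polynomially many bits. In the lower bounds it may be randomized and may receive polynomial-length advice depending on $G$.*

**Definition 3.2** *A subgraph-closed class $\mathcal G$ of graphs of degree at most $d$ is separable if, for some $C,\beta>0$, every member with $n\ge2$ vertices has $\varphi(G)\le Cn^{-\beta}$. It is tractable if, for some $C,\nu$, an efficient decoder is stable on all its members whenever $m\ge C(r+\ell)$ and $N\ge C(n\ell/r)^\nu$.*

Separability is the edge form of having balanced separators of size $O(n^{1-\beta})$. It holds for bounded-degree planar graphs and for subgraphs of a lattice of fixed dimension.

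**Assumption A.** *There is a pseudorandom family of functions $F:\{0,1\}^\lambda\to\{0,1\}$, each computed by a branching program of size $\lambda^{O(1)}$. That is, polynomial-size oracle circuits distinguish a random member from a uniformly random function with advantage $\lambda^{-\omega(1)}$.*

Any pseudorandom family in $\mathrm{NC}^1$ qualifies [14]. Such families follow from the hardness, against circuits, of decisional Diffie–Hellman or of factoring Blum integers [15].

Call $\lambda=\lambda(n)\ge\log^2n$ *admissible* if circuits of size $n^{O(1)}$ have advantage $n^{-\omega(1)}$. Under Assumption A, $\lfloor n^\gamma\rfloor$ is admissible for every $\gamma>0$. If the family is subexponentially secure, some power of $\log n$ is admissible.

**Assumption B.** *Fix any $\varepsilon>0$. Given a uniformly random graph on $Q$ vertices, polynomial-size circuits have advantage $o(1)$ in distinguishing its induced subgraph on a random sequence of $\lfloor Q^{1-\varepsilon}\rfloor$ distinct vertices from an independent uniformly random graph of that size.*

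This is the planted random subgraph conjecture of [16], stated for circuits. It is proved for low-degree tests in [17].

### 3.1 Theoretical results

**Theorem 1** *The exhaustive decoder is stable if $m\ge C(r+\ell)$ and $N\ge Cn\ell/m$.*

This is a standard covering argument, included as the baseline. It says that it is enough for the total number of measurements to exceed the description length of the model by a constant factor.

**Theorem 2** *Given a partition as in Section 2.3, the patch decoder is efficient. It is stable if $m\ge C(r+\ell)$ and $N\ge C(B+\ell)\ell^2$.*

On a $D$-dimensional lattice, cubes of side $\lceil Dn/r\rceil$ give $B=O((n/r)^D)$. With a single patch, the decoder ignores the graph and uses $O((n+\ell)\ell^2)$ signals. The next theorem shows that little more is possible on expanders.

**Theorem 3** *Suppose Assumption A holds, and fix $\varepsilon\in(0,1/4)$. There are $\beta,\gamma>0$ for which the following is true. Take any sequence of bounded-degree graphs with $n\to\infty$ and $\varphi(G)\ge n^{-\beta}$, and any admissible $\lambda\le n^\gamma$. Put $r=\lceil n^{1-2\varepsilon}\rceil$, and let $\sigma\le1$.*

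*There is a distribution over single centered Gaussian models on $G$, with $\ell=\lambda^{O(1)}\le n^\varepsilon$, on which every efficient decoder with $m\le n^{1-\varepsilon}$ and $N\le n^{1-3\varepsilon}$ satisfies*
$$\|\hat x_1-x_1\|^2\ge2^\lambda\,\mathcal E_r\qquad\text{with probability }1-o(1).$$

For $m=\lfloor n^{1-\varepsilon}\rfloor$, Theorem 1 reconstructs the same models from $O(n^{2\varepsilon})$ signals. Theorem 3 concerns high accuracy: its condition number is $\exp(\lambda^{O(1)})$, which is quasi-polynomial under subexponential security. Under Assumption B, even coarse reconstruction is hard.

**Theorem 4** *Suppose Assumption B holds, and fix $\nu\ge1$. There are $\beta,C_\nu>0$ for which the following is true. Take any sequence of bounded-degree graphs with $n\to\infty$ and $\varphi(G)\ge n^{-\beta}$, and let $\sigma\le1$.*

*There are $r,m,N$ with $rn^\beta\le m\le n$ and $N\ge(n/r)^\nu$, and a distribution over single centered Gaussian models on $G$ with $\kappa\le n^{C_\nu}$, such that $\mathcal E_r\le n$ and $\Pr(\|x_1\|^2\ge n^2)\to1$, while every efficient decoder satisfies*
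$$\mathbb E\,|\cos\angle(\hat x_1,x_1)|\to0 .$$

Here the cosine is taken to be zero if either vector vanishes. Combining the bounds gives the main result.

**Theorem 5** *Let $\mathcal G$ be a subgraph-closed class of graphs of bounded degree. If $\mathcal G$ is separable, it is tractable. Under either Assumption A or Assumption B, the converse also holds. Under Assumption B, each proposed exponent $\nu$ is refuted by models with polynomially bounded $\kappa$.*

## 4 Conclusions

Sparse precision matrices reduce the statistical cost of learning from compressive measurements on every bounded-degree graph. Under either hardness assumption, an efficient decoder can realize this reduction, up to a polynomial, exactly on the separable classes. The lattice structure used in [1] therefore supplies something that sparsity alone does not.

The lower bounds are worst-case statements, and most coordinates of the hard signals have very small variance. The upper bounds lose constant factors that depend on $K$ and $\alpha$. We do not determine the best exponent of $n/r$ for a given lattice.

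# Supplementary Material

## S1 Proof of Theorem 1

Write $\mathcal R(U)=\mathbb E\|P_U^\perp x\|^2+\sigma^2$.

**Lemma 1** *Fix $x$ and a subspace $U$ of dimension $u\le h/4$. Put $s^2=\|P_U^\perp x\|^2+\sigma^2$. With probability at least $1-Ce^{-ch}$, least squares from $h$ measurements satisfies*
$$\|\hat x(U)-x\|^2+\sigma^2\le2s^2,\qquad\rho(U)\ge hs^2/2 .$$
*Moreover, $\mathbb E\rho(U)\le hs^2$.*

*Proof.* The vector $y-\Phi P_Ux$ is $\mathcal N(0,s^2I)$ and is independent of $\Phi P_U$. Hence $\rho(U)$ has the law of $s^2\chi^2_{h-u}$, and $\|\hat x(U)-P_Ux\|^2$ has the law of $s^2\chi_u^2/\chi^2_{h-u+1}$. The claims follow from chi-square tail bounds. ∎

Let $U^*\in\mathcal U$ come from rounding the true parameters. Rounding changes each covariance by at most $2\kappa^2n(2n\kappa)^{-6}$ in operator norm. Therefore $\mathcal R(U^*)\le\mathcal E_r+1/\kappa\le2\mathcal E_r$.

Call $(U,i)$ bad if the two inequalities of Lemma 1, with $h=m$, do not both hold for signal $i$. For fixed $U$, these events are independent over $i$ and have probability at most $e^{-cm}$. The probability that some $U\in\mathcal U$ has at least $N/100$ bad indices is thus at most
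$$|\mathcal U|\,2^Ne^{-cmN/100}\le0.01 .$$

The choice of $\hat U$ is symmetric in the signals. It follows that $(\hat U,1)$ is bad with probability at most $0.02$, and that
$$\mathbb E\rho_1(\hat U)\le\mathbb E\rho_1(U^*)\le2m\mathcal E_r .$$
If $(\hat U,1)$ is not bad, then $\|\hat x_1-x_1\|^2\le4\rho_1(\hat U)/m$. Markov's inequality completes the proof.

## S2 Proof of Theorem 2

**Step 1: a good subspace exists.** Call a subspace *patchwise* if its projector is block diagonal with respect to the patches. We construct a patchwise $U^*$ with $\dim U^*\le u$ and $\mathcal R(U^*)\le\mathcal E_r$.

Let $\partial$ be the set of endpoints of edges between patches, so $|\partial|\le2r$. Within component $z$, write $x=\mathbb E[x\mid x_\partial]+x^0$. By the Markov property, the first term on a patch $P$ is an affine function of $x_{\partial\cap P}$. It therefore lies in a patchwise subspace of dimension at most $2r+(2r+1)$.

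The covariance of $x^0$ is block diagonal and is $\preceq\Omega_z^{-1}$. Adding its $r$ leading eigenvectors, each chosen within a patch, leaves error at most $\mathrm{tail}_r(\Omega_z^{-1})$. The sum of these subspaces over $z$ is $U^*$.

**Step 2: concentration in one round.** Condition on the current $U$, and put $\mathcal R=\mathcal R(U)$. For vectors $v_1,\dots,v_{N_0}$, let $[v]$ be the block diagonal matrix whose block for patch $P$ has columns $(v_i)_P/\sqrt{N_0}$. Let $S$ be the block diagonal part of $\mathbb Exx^\top$. With suitable constants, all bounds in this step hold together with probability at least $1-0.001/\ell$. The concentration inequalities used are in [18].

Each component has second moment matrix $\preceq\alpha^{-1}\mathbb Exx^\top$. Every linear form of $x$ is therefore subgaussian, with norm at most $C$ times its root mean square. Covariance concentration on each patch gives
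$$\tfrac12S\preceq[x][x]^\top\preceq2S. \tag{1}$$
The variables $s_i^2=\|P_U^\perp x_i\|^2+\sigma^2$ have subexponential norm at most $C\mathcal R$. Hence
$$\max_is_i^2\le C\ell\mathcal R,\qquad\sum_is_i^2\le2N_0\mathcal R. \tag{2}$$

For one signal, write $x-\bar x=tv$ with $t\ge0$ and $\|v\|=1$. Lemma 1 gives $t^2+\sigma^2\le2s^2$. Put $\varrho=y'-\Psi\bar x=t\Psi v+\sigma w$. Since $\Psi(I-vv^\top)$ is independent of $(\Psi v,\varrho)$, we can write
$$\tilde x-x=\omega g+\eta,\qquad\omega=\frac{\|\varrho\|}h,\qquad\eta=\Big(\frac{\langle\Psi v,\varrho\rangle}h-t-\omega\langle v,g\rangle\Big)v,$$
where $g\sim\mathcal N(0,I_n)$ is independent of $(x,\bar x,\Psi v,\varrho)$.

Because $h\ge C\ell$, Bernstein's inequality gives $\omega_i^2\le4s_i^2/h$ and $\|\eta_i\|^2\le Cs_i^2\ell/h$ for all $i$. Conditionally on the $\omega_i$, Chevet's inequality and Gaussian concentration give
$$\sqrt{N_0}\,\|[\omega g]\|\le C\Big(\sum_i\omega_i^2\Big)^{1/2}+C\sqrt{B+\ell}\,\max_i\omega_i .$$
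Combining these bounds with (2) yields
$$\|[\omega g]\|^2\le C\mathcal R/h,\qquad\|[\eta]\|_F^2\le C\mathcal R\ell/h. \tag{3}$$

**Step 3: contraction.** Let $U'$ be the new subspace. Set
$$X=[x]+[\eta],\qquad\Xi=[\omega g],\qquad Y=P_{U'}[\tilde x],\qquad Z=P_{U^*}[x].$$
The matrix $Y$ is a best rank-$u$ approximation of $X+\Xi$. Comparing it with $Z$ gives
$$\|X-Y\|_F^2-\|X-Z\|_F^2\le2\langle\Xi,Y-Z\rangle\le2\sqrt{2u}\,\|\Xi\|\big(\|X-Y\|_F+\|X-Z\|_F\big).$$
Thus $\|X-Y\|_F\le\|X-Z\|_F+2\sqrt{2u}\|\Xi\|$. By (1) and (3),
$$\|P_{U'}^\perp[x]\|_F\le\|[x]-Y\|_F\le\sqrt{2(\mathcal E_r-\sigma^2)}+C\sqrt{\mathcal R(u+\ell)/h}.$$

Since $U'$ is patchwise, $\mathcal R(U')-\sigma^2=\mathrm{tr}(P_{U'}^\perp S)\le2\|P_{U'}^\perp[x]\|_F^2$. For $h\ge C(u+\ell)$ we obtain
$$\mathcal R(U')\le8\mathcal E_r+\tfrac12\mathcal R(U).$$
Initially $\mathcal R\le(2n\kappa)^3\mathcal E_r$, so finally $\mathcal R\le17\mathcal E_r$. Lemma 1 and Markov's inequality give stability.

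The decoder solves only least-squares and low-rank approximation problems. Since $\mathcal E_r\ge1/\kappa$, the argument tolerates additive errors $e^{-C\ell}$ in these computations. Polynomially many bits therefore suffice. This completes the proof.

## S3 From Linear Circuits to Gaussian Models

A *linear circuit* is a directed acyclic graph in which each non-input node is a linear combination of at most two parents. With $k$ inputs and $b$ outputs, it computes a matrix $A\in\mathbb R^{b\times k}$. Let $\Theta$ be its matrix of coefficients. Its *gain* is at most $\Lambda\ge1$ if all entries of $\Theta$ and $(I-\Theta)^{-1}$ are at most $\Lambda$ in magnitude.

Form a graph $H$ by joining each node to its parents, joining the two parents, and attaching a new leaf to each output. The size of $H$, counting vertices and edges, is at most six times the number of nodes. We use the following result of Chuzhoy and Nimavat [19, Theorem 1.1].

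**Minor theorem.** *There is an absolute constant $c_*$ such that, if $G$ has $n$ vertices, maximum degree $d$ and $\varphi(G)\ge\varphi_0\in(0,1)$, then every graph of size at most $n(\varphi_0/d)^{c_*}/(c_*\log_2n)$ is a minor of $G$.*

**Lemma 2** *Suppose $H$ is a minor of $G$. There is a set $O$ of $b$ coordinates, depending only on $G$ and the wiring, with the following property. For any coefficients of gain at most $\Lambda$, there is a centered Gaussian model on $G$ with $\kappa\le(2n\Lambda)^C$ whose signal has the form*
$$x=(Ag+\xi,\ 0)+\delta .$$
*Here the first block is indexed by $O$, the vectors $g,\xi$ are standard Gaussian, $(g,\delta)$ is independent of $\xi$, and $\mathbb E\|\delta\|^2\le n^{-10}$. In particular, its covariance has $\mathrm{tail}_k\le b+1$.*

*Proof.* Feed $g$ to the inputs, and add independent $\mathcal N(0,\tau^2)$ noise at every other node, with $\tau\le1$. The vector $z$ of node values has precision matrix
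$$\Omega_0=(I-\Theta)^\top\mathrm{diag}(I,\tau^{-2}I)(I-\Theta)\succeq(n\Lambda)^{-2}I,$$
which is supported on $H$. Its outputs differ from $Ag$ by at most $n\Lambda\tau$ in root mean square.

Represent the vertices of $H$ by disjoint trees in $G$. The tree of each added leaf can be shrunk to one vertex, and these vertices form $O$. On the remaining trees define a symmetric matrix $E$ as follows. Place $(\Omega_0)_{vv}$ at one vertex of the tree of $v$, and place $(\Omega_0)_{vv'}$ on one edge joining the trees of $v$ and $v'$.

Let $\mathcal L$ be the Laplacian of this forest, and let $J$ copy each node value to all vertices of its tree. Then $J^\top EJ=\Omega_0$ and $\ker\mathcal L=\mathrm{range}\,J$. The nonzero eigenvalues of $\mathcal L$ are at least $n^{-2}$.

Write matrices in blocks for $\mathrm{range}\,J$ and its orthogonal complement. We have $E_{11}\succeq n^{-1}(n\Lambda)^{-2}I$. For large $\theta$, block inversion gives
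$$(E+\theta\mathcal L)^{-1}=J\Omega_0^{-1}J^\top+YZ^{-1}Y^\top,$$
where
$$Y=\begin{pmatrix}-E_{11}^{-1}E_{12}\\ I\end{pmatrix},\qquad Z=\theta\mathcal L_{22}+E_{22}-E_{21}E_{11}^{-1}E_{12}.$$
Take $\theta$ to be a large fixed power of $2n\Lambda/\tau$. Then $Z\succ0$ and $\mathrm{tr}(YZ^{-1}Y^\top)\le\tau^2$. A Gaussian vector with precision $E+\theta\mathcal L$ can therefore be written as $f=Jz+f'$, with $\mathbb E\|f'\|^2\le\tau^2$.

Set $x=\tau f$ on the forest. Give unused vertices independent $\mathcal N(0,\tau^2)$ values. For $o\in O$, set $x_o=f_{o'}+\xi_o$, where $o'$ is a neighbor of $o$ in the tree of its output. The precision matrix of $x$ is supported on $G$.

Taking $1/\tau$ to be a large fixed power of $2n\Lambda$ gives the bound on $\delta$. All entries of the precision and covariance matrices are then bounded by a fixed power of $2n\Lambda$, which bounds $\kappa$. ∎

The *ideal experiment* for a matrix $A$ runs the decoder on measurements of $x_i^\circ=(Ag_i+\xi_i,0)$. It can be simulated efficiently from $A$ and $O$, without the circuit. Sampling Gaussians to polynomially many bits makes the simulation error exponentially small, and we ignore it below.

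**Lemma 3** *Suppose $b\ge\max\{2m,\sqrt n\}$ and $N\le n$. The experiment on the model of Lemma 2 can be coupled with the ideal experiment so that, with probability $1-o(1)$ uniformly in $A$, the data agree and $\|x_1-x_1^\circ\|\le1$.*

*Proof.* Let $\Phi_O$ be the columns of $\Phi$ indexed by $O$. Except with probability $Ce^{-cb}$, it has full row rank, $\|\Phi_O^+\|\le1$, and $\|\Phi\|\le3\sqrt n$. With $\delta'=\Phi_O^+\Phi\delta$, we have
$$\Phi x=\Phi_O(Ag+\xi+\delta').$$
Conditionally on $(\Phi,g,\delta)$, the law of $\xi+\delta'$ is within total variation distance $\|\delta'\|\le3\sqrt n\|\delta\|$ of the standard Gaussian law. Couple it with the ideal noise and take a union bound over the signals. When the coupling succeeds, $x-x^\circ=\delta-(\delta',0)$, which has norm at most one with probability $1-o(1)$. ∎

## S4 Proof of Theorem 3

We build a small circuit whose matrix looks like one with independent entries. The construction combines Behrend's spheres [20], the coordinate-by-coordinate paths of Hesse [21], and the repetition of an automaton's input used by Pitt and Warmuth [22].

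**Step 1: parameters.** Each pseudorandom function is computed by a program with $L=\lambda^{O(1)}\ge2$ states that makes $L$ left-to-right passes over its input. To see this, use the current node of the branching program as the state. Each pass advances it at least once, until it halts.

Let $R$ be the least power of two with $R\ge L^{4/\varepsilon}$. Let $D$ be maximal with $k=R^D\le n^{1-2\varepsilon}$. Put
$$T=DR^2,\qquad\Gamma=2^{3\lambda}k^L .$$
Then $L^D\le n^{\varepsilon/4}$, and $R,D,T,\log\Gamma$ are all $\lambda^{O(1)}$. Choose $\gamma$ so small that each $\lambda^{O(1)}$ factor in this proof is at most $n^{\varepsilon/4}$. In particular, $k\ge2N$ for large $n$.

Index rows and columns by $p,q\in\{0,\dots,R-1\}^D$. For an entry $(p,q)$, let $v=(p-q)\bmod R$ coordinatewise. The *level* of the entry is $\|v\|^2<T$. Write $F(q,v)$ for the value of $F$ on $(q_1,v_1,\dots,q_D,v_D)$, padded with zeros. This is well defined because $2\log_2k\le\lambda$, and distinct entries give distinct inputs.

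**Step 2: a circuit for one level.**

**Lemma 4** *For each $F$ and each integer $0\le t<T$, there is a $k\times k$ integer matrix $P^{F,t}$ such that*
$$P^{F,t}_{pq}=0\ \text{ if }\|v\|^2>t,\qquad P^{F,t}_{pq}=F(q,v)\ \text{ if }\|v\|^2=t,\qquad 0\le P^{F,t}_{pq}\le k^L\ \text{ always}.$$
*It has a linear circuit of size $kL^D\lambda^{O(1)}$ and gain at most $k^L$, whose wiring does not depend on $F$.*

*Proof.* We define a layered graph and let $P^{F,t}_{pq}$ count its paths from input $q$ to output $p$. There is one transition layer for each pass $j\in[L]$ and coordinate $a\in[D]$. A node records a position $z\in\mathbb Z_{LR}^D$, a program state, and a counter in $\{0,\dots,T-1\}$.

In layer $(j,a)$, each choice of $u\in\{0,\dots,R-1\}$ gives an edge that acts as follows.

1. It advances the program by supplying, as the $a$-th input pair,
$$\Big(\big\lfloor\big((z_a-(j-1)u)\bmod LR\big)/L\big\rfloor,\ u\Big).$$
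2. It adds $u$ to $z_a$, and adds $u^2$ to the counter.
3. If $a=D$, the edge is kept only if the counter now equals $t$. It then supplies the padding and resets the counter.

Input $q$ starts at position $Lq$, in the initial state, with counter zero. Output $p$ sums the final accepting nodes at position $Lp$.

A path from $q$ is determined by its step vectors $u_1,\dots,u_L\in\{0,\dots,R-1\}^D$, each with $\|u_j\|^2=t$. There are at most $k^L$ such paths. If a path ends at $p$, then $\sum_ju_j\equiv Lv\pmod{LR}$. Both sides have coordinates in $[0,LR)$, so $\sum_ju_j=Lv$. Hence
$$\sum_j\|u_j-v\|^2=L\,(t-\|v\|^2).$$
If $\|v\|^2>t$, no path exists. If $\|v\|^2=t$, the only possibility is $u_j=v$ for all $j$. On that path the program receives $(q_a,v_a)$ in every pass, so it accepts exactly when $F(q,v)=1$.

To make the wiring independent of $F$, include edges to every possible next state, with coefficients zero or one. Replace each sum by binary additions. There are $(LR)^D=kL^D$ positions, which gives the size bound. The path count gives the gain bound. ∎

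**Step 3: combining the levels.** The entries of $P^{F,t}$ below level $t$ may reveal $F$. We hide them under much larger pseudorandom numbers. With independent pseudorandom functions $F_{t,i}$, define
$$W=\sum_{t=0}^{T-1}\ \sum_{0\le i<(T-t)\log_2\Gamma}2^i\,P^{F_{t,i},\,t}.$$
Let $V$ have independent entries, those of level $t$ being uniform on $\{0,\dots,\Gamma^{T-t}-1\}$.

**Lemma 5** *Circuits of size $n^{O(1)}$ distinguish $W$ from $V$ with advantage $n^{-\omega(1)}$.*

*Proof.* Let $W_t$ take its entries of level below $t$ from $V$, and its other entries from $W$. Thus $W_0=W$ and $W_T=V$.

By Lemma 4, the entries of $W_t$ above level $t$ depend only on the functions $F_{t',i}$ with $t'>t$. An entry at level $t$ equals
$$\sum_i2^iF_{t,i}(q,v)+\Delta_{pq}.$$
The integer $\Delta_{pq}$ also depends only on the functions with $t'>t$, and
$$0\le\Delta_{pq}\le k^L\sum_{t'>t}\Gamma^{T-t'}\le2^{1-3\lambda}\,\Gamma^{T-t}.$$

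So $W_t$ can be generated with only oracle access to the functions $F_{t,i}$. Replace them one at a time by uniformly random functions. The level-$t$ entries become independent uniform variables on $\{0,\dots,\Gamma^{T-t}-1\}$, shifted by $\Delta_{pq}$. Removing the shifts changes the law by at most $k^22^{1-3\lambda}$ in total variation and produces $W_{t+1}$. There are polynomially many steps in all. ∎

**Step 4: the hard model.** Stack $\lceil2n^{1-\varepsilon}/k\rceil$ independent copies of $W$ to obtain $\bar W\in\mathbb Z^{b\times k}$, where $2n^{1-\varepsilon}\le b\le3n^{1-\varepsilon}$. Put $A=2^{-\lambda}\bar W$. This matrix has a circuit with fixed wiring, gain $\exp(\lambda^{O(1)})$, and size
$$bL^D\lambda^{O(1)}\le3n^{1-\varepsilon/2}.$$
For $\beta=\varepsilon/(4c_*)$ and large $n$, the minor theorem applies. Lemma 2 gives a random model on $G$ with $\ell=\lambda^{O(1)}$ and $\mathcal E_r\le b+2\le n$.

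**Step 5: decoding is impossible.** Let $\mathcal S$ be the event $\|\hat x_1-x_1^\circ\|\le2^\lambda$ in the ideal experiment. Each of the following replacements changes its probability by $o(1)$.

1. Replace $\bar W$ by a stack $\bar V$ of independent copies of $V$. This is justified by Lemma 5, since the experiment is efficient.
2. Replace $\bar V$ by $\bar V+\lfloor2^{2\lambda}Z\rfloor$, where $Z$ is an independent standard Gaussian matrix. Each entry of $\bar V$ is uniform on at least $2^{3\lambda}$ consecutive integers, so the total variation cost is $O(n^22^{-\lambda})$.
3. Remove the rounding, so that $A=2^{-\lambda}\bar V+2^\lambda Z$. This changes each entry of $A$ by at most $2^{-\lambda}$. The noises $\xi_i$ absorb the change at total variation cost $n^{O(1)}2^{-\lambda}$.

Now reveal to the decoder $\bar V$, all $g_i,\xi_i,\Phi_i,w_i$, and $Zg_i$ for $i\ge2$. Let $g^\perp$ be the part of $g_1$ orthogonal to $g_2,\dots,g_N$. Since $k\ge2N$, we have $\|g^\perp\|\ge1$ with probability $1-o(1)$.

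On $O$, the signal $x_1^\circ$ is a known vector plus $2^\lambda Zg^\perp$. Given the revealed information, $Zg^\perp$ is $\mathcal N(0,\|g^\perp\|^2I_b)$. Its projection onto the kernel of $(\Phi_1)_O$ is independent of $y_1$, and this kernel has dimension at least $b/2$. Anderson's inequality gives
$$\Pr(\mathcal S)\le\Pr(\chi^2_{b-m}\le1)+o(1)=o(1).$$

By Lemma 3, on the real model the squared error is at least $(2^\lambda-1)^2\ge2^\lambda n\ge2^\lambda\mathcal E_r$ with probability $1-o(1)$. This completes the proof.

## S5 Proof of Theorem 4

**Step 1: the hard model.** Fix $\varepsilon>0$ with $(5\nu+3)\varepsilon<1$. Lotti and Romani [23] proved that the rectangular matrix multiplication exponent satisfies $\omega(1,1,j)-j\to1$ as $j\to\infty$. Consequently, there are integers $q,\mu\ge2$ and a real bilinear algorithm that multiplies a $q\times q$ matrix by a $q\times\mu$ matrix with at most $\mu q^{1+\varepsilon}$ multiplications.

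Put $Q=q^t$ and $M=\mu^t$, with $t$ maximal subject to $MQ^{1+2\varepsilon}\le n$. Then $n=\Theta(MQ^{1+2\varepsilon})$ and $Q=n^{\Theta(1)}$. Set
$$a=\lfloor Q^{1-3\varepsilon}\rfloor,\quad b_0=\lfloor Q^{1-\varepsilon}/2\rfloor,\quad r=Ma,\quad m=\lfloor MQ^{1-2\varepsilon}\rfloor,\quad N=a .$$
Since $n/r=O(Q^{5\varepsilon})$, we have $N\ge(n/r)^\nu$ for large $n$. Also $m\ge rn^\beta$ if $\beta$ is small.

Let $\mathcal A$ be the $\pm1$ adjacency matrix of a uniformly random graph on $Q$ vertices. A *planted block* is its $b_0\times a$ submatrix on disjoint random sequences of distinct vertices. A *uniform block* has independent random signs. Let $W=\mathrm{diag}(W_1,\dots,W_M)$ consist of planted blocks, independent given $\mathcal A$.

We compute $Wg$ in three stages. A Beneš permutation network places each block of $g$ in a zero-padded vector of length $Q$. The bilinear algorithm, applied recursively, multiplies all $M$ of these vectors by $\mathcal A$. A second network extracts the required rows of each product.

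For fixed $\mathcal A$ this is a linear circuit. Its wiring is fixed, its size is $O(MQ^{1+\varepsilon}\log Q)$, and its depth is $O(\log Q)$. Its coefficients are bounded, except in one layer where they are $n^{O(1)}$, so its gain is $n^{O(1)}$.

For small $\beta$, apply the minor theorem and Lemma 2 to $A=nW$. This gives a model with $\kappa\le n^{O(1)}$ and $\mathcal E_r\le n$. Put $\Pi=Mab_0$. For arbitrary sign blocks, $\|Wg\|^2$ has mean $\Pi$ and variance at most $2\Pi^2/M$. Hence $\|x_1\|^2=(1+o(1))n^2\Pi$ in probability.

**Step 2: a score.** In the ideal experiment, round each entry of $(\Phi_i)_OAg_i$ to a multiple of $n^{-5}$ and clip it to $[-n^5,n^5]$, before adding $(\Phi_i)_O\xi_i+\sigma w_i$. Clipping occurs with probability $o(1)$, and $\xi_i$ absorbs the rounding as in Lemma 3. For any sign blocks, define
$$\psi(W)=\mathbb E\,|\cos\angle(\hat x_1,(Wg_1,0))|$$
in this modified experiment. By Lemma 3, it suffices to show that $\mathbb E\psi(W)\to0$ when all blocks are planted.

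**Lemma 6** *Fix $\eta>0$. Let the blocks indexed by $I\subseteq[M]$ be independent and uniform, and fix the others. For large $n$,*
$$\Pr\Big(\psi(W)>\sqrt{1-|I|/M}+\eta\Big)\le(8/\eta)\,e^{-\eta^2\Pi/300}.$$

*Proof.* Let $X$ be the restriction of $\hat x_1/\|\hat x_1\|$ to $O$, with $X=0$ if $\hat x_1=0$. Let $W_I$ be $W$ with the blocks outside $I$ set to zero. We have $\mathbb E\|(W-W_I)g_1\|^2=(1-|I|/M)\Pi$. So for every $W$ satisfying the inequality in the lemma, the variable
$$\min\{1,\ |\langle X,W_Ig_1\rangle|/\sqrt\Pi\}$$
has mean at least $\eta/2$.

Run the experiment $a$ times, keeping the data for signals $2,\dots,N$ and redrawing everything else. Write $g^{(l)},X^{(l)}$ for the resulting values of $g_1,X$. Let $G_j$ be the $a\times a$ matrix formed by the $j$-th blocks of the $g^{(l)}$. For such a $W$, the event
$$\sum_{l=1}^a|\langle X^{(l)},W_Ig^{(l)}\rangle|\ge\frac{\eta a\sqrt\Pi}4,\qquad\max_j\|G_j\|\le3\sqrt a \tag{4}$$
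has probability at least $\eta/4-o(1)\ge\eta/8$.

Now fix all randomness other than $W_I$, with $\max_j\|G_j\|\le3\sqrt a$. The vectors $X^{(l)}$ depend on $W_I$ only through at most $2am$ rounded numbers. Including a choice of sign for each term in (4), there are $n^{O(am)}$ possibilities.

For each possibility, the signed sum is linear in the independent signs of $W_I$. Its coefficients have squared norm at most $\max_j\|G_j\|^2\sum_l\|X^{(l)}\|^2\le9a^2$. By Hoeffding's inequality, (4) has probability at most $n^{O(am)}e^{-\eta^2\Pi/288}$. Since $am\log n=o(\Pi)$, comparing the two bounds proves the lemma. ∎

**Step 3: a distinguisher.** Replacing blocks one by one would lose a factor $M$ in advantage. We avoid this by a selection argument in the spirit of the hard-core lemma [24].

Given $\mathcal A$, let $\psi_j(W_1,\dots,W_j)$ be the expected score when the remaining blocks are planted. Choose the blocks in order. At step $j$, draw one planted candidate and $s-1$ uniform candidates, where $s=\lceil\log n\rceil$. Estimate $\psi_j$ for each by simulation, to accuracy $M^{-2}$ with failure probability $2^{-n}$. Keep the candidate with the largest estimate, breaking ties at random.

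Keeping the planted candidate would preserve the expected score. Each step therefore loses at most $3/M^2$, and the final matrix $W^*$ satisfies $\mathbb E\psi(W^*)\ge\mathbb E\psi_0-o(1)$.

Let $f$ be the fraction of steps won by the planted candidate. All candidates can be drawn in advance. Condition on $\mathcal A$ and the planted candidates, and apply Lemma 6 to each of the $s^M$ possible selections. Since $M\log s=o(\Pi)$, with probability $1-o(1)$ we have $\psi(W^*)\le\sqrt f+\eta$. Thus
$$\mathbb E\psi_0\le\sqrt{\mathbb Ef}+\eta+o(1). \tag{5}$$

Given an instance of Assumption B, take $\mathcal A$ from its large graph and a block from its small graph. Use that block in place of the planted candidate at a uniformly random step, and accept if it wins. In the planted case, the acceptance probability is $\mathbb Ef$. In the independent case it is $1/s$, by symmetry.

The test is efficient, so $\mathbb Ef\to0$. Since $\eta$ is arbitrary, (5) gives $\mathbb E\psi_0\to0$. This completes the proof.

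## S6 Proof of Theorem 5

Suppose $\mathcal G$ is separable with exponent $\beta$, which we may take to be at most one. In any induced subgraph on a set $S$ with $|S|\ge2$, spectral partitioning finds in polynomial time a cut with at most $C|S|^{-\beta/2}$ edges per vertex of the smaller side. This is the algorithmic form of Cheeger's inequality [19, Theorem 2.2].

Split recursively until all parts have size at most $B$, charging each cut to the vertices on its smaller side. The sets in which a given vertex is charged are larger than $B$, and their sizes at least halve between charges. The total number of cut edges is therefore at most $CnB^{-\beta/2}$.

Take $B=\min\{n,\lceil C(n/r)^{2/\beta}\rceil\}$. Then at most $r$ edges are cut, and Theorem 2 shows that $\mathcal G$ is tractable.

Conversely, suppose $\mathcal G$ is not separable. For every $\beta>0$ it then contains arbitrarily large graphs with $\varphi(G)\ge n^{-\beta}$. Assume it is tractable with exponent $\nu\ge1$. A single Gaussian is a mixture with identical components, so the lower bounds apply for every $K$.

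Under Assumption A, choose $\varepsilon$ with $3\varepsilon(\nu+1)<1$. Apply Theorem 3 with $m=\lfloor n^{1-\varepsilon}\rfloor$ and $N=\lfloor n^{1-3\varepsilon}\rfloor$. Since $n\ell/r\le n^{3\varepsilon}$, both size conditions of Definition 3.2 hold for large $n$. Stability contradicts Theorem 3.

Under Assumption B, apply Theorem 4 with exponent $\nu+1$. Since $n/r\ge n^\beta$ and $\ell=O(\log n)$, both size conditions again hold. A stable decoder would have $\|\hat x_1-x_1\|^2\le Cn$ and $\|x_1\|^2\ge n^2$ with probability at least $0.9-o(1)$. Its expected absolute cosine would then be at least $0.9-o(1)$, contradicting Theorem 4. This completes the proof.
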